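# Separate Coding Is Nearly Optimal for Overlapping 4-Node Groups in Deterministic Relay Networks with Locally Tree-Like Euclidean Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a reciprocal deterministic relay network with any number of nodes and no direct links, in which private messages are exchanged inside overlapping groups. We assume that the nodes can be placed in a Euclidean space, of any dimension, so that each group has diameter at most $\delta$ and each cycle of groups has diameter more than 2. For groups of at most four nodes and arbitrary gains, we determine the capacity region to within a factor $1+O(\delta^{1/2}\log^{1/4}(1/\delta))$. The upper bound holds for all codes and lets each group use its own genie order. For larger groups, we show that the optimal broadcast rate is additive over the groups to the same accuracy. Finally, for arbitrary traffic on $K$ nodes and binary linear codes, we show that the worst-case ratio of the one-sided genie bound to capacity lies between $2-O(\log\log K/\log K)$ and $2-\Omega(1/\log K)$.

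## I. Introduction

The deterministic model of Avestimehr, Diggavi and Tse [1] describes a wireless link by a number of noiseless bit levels. For multi-way relaying in this model, the authors of [2] tightened the cut-set bound by means of a one-sided genie, and the three-user network was solved in [3]. Zewail, Nafie, Mohasseb and El Gamal [4] showed that the genie bound is the capacity region of the four-node network, using a Simple Ordering Scheme (SOS) and two detour schemes. They argued that the same method would solve the $K$-node network. In [5], the analogous inequalities are stated to give the degrees-of-freedom region of the $K$-user MIMO Y-channel with no more antennas at the relay than at a user, and a deterministic counterpart is proposed.

With equal gains, the downlink is an index coding problem and the genie bound is the acyclic subgraph bound of [6]. Yu and Neely [7] showed that cyclic codes meet it for up to four users. Recently, Cao [8] studied a related question for undirected networks with $k$ unicast sessions. He separated capacity from the cut bound by a factor $\Omega(\sqrt{\log k})$ for all codes, and by $\Theta(\log k)$ for affine codes of a fixed characteristic.

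This paper asks how much a relay that serves many overlapping four-node groups can gain by coding across them. A user in several groups holds side information from all of them, and the groups form long cycles. The genie bound must order all users at once, and a single order may be poor for almost every group. We prove that, under a geometric condition, the groups may use mutually inconsistent orders at a small cost. Separate coding is then nearly optimal. We also determine, up to a factor $\log\log K$, how far the worst-case loss of the genie bound stays below 2 for linear codes.

The converse draws on several known ideas. These are the counting of fixed points of decoders [10], the Bethe entropy [11], the chain rule in a random order [12], and conditioning on a sparse random sample [13]. Our use of a slowly varying random field was suggested by the rounding of phase transitions [14] and by spatial coupling [15].

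Section II states the model and the results. Section III gives the achievability scheme, and Section IV develops the upper bound. Section V contains two examples, and Section VI concludes. The two main lemmas are proved in the Appendix.

## II. Main Results

There are $K$ nodes with gains $n_1\ge\dots\ge n_K$. Node $i$ has access to levels $1,\dots,n_i$ of both the uplink and the downlink. On each uplink level, the relay receives the XOR of the bits sent there. On each downlink level, it sends one bit to all nodes with access.

Over $T$ channel uses, node $i$ sends node $j$ an independent uniform message of $b_{ij}$ bits. Encoders may be arbitrary functions of a node's own messages and past receptions. A tuple $R$ belongs to the capacity region $\mathcal C$ if there are codes with vanishing error probability and $b_{ij}/T\to R_{ij}$, where $b_{ij}=0$ if $R_{ij}=0$. A code is *linear* if the sequence received by the relay is an $\mathbb F_2$-linear function of the message bits. Linear codes define the region $\mathcal C^{\rm lin}$.

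For a set $S$ of nodes we use the following notation.

- $m(S)$ is the total rate inside $S$.
- $\mathrm{in}(S)$ and $\mathrm{out}(S)$ are the rates entering and leaving $S$, and $\partial(S)$ is their maximum.
- $\alpha(S)$ is the maximum of $\sum_{i\prec j}R_{ij}$ over linear orders $\prec$ of $S$.

Reversing an order shows that $\alpha(S)\ge m(S)/2$. When $S$ contains all nodes, we write $m$ and $\alpha$. We call $S_k=\{k,\dots,K\}$ a *suffix*. The one-sided genie region $\mathcal G$ is given by
$$\partial(S_k)+\alpha(S_k)\le n_k,\qquad k=1,\dots,K. \tag{1}$$
For $K=4$, this is the region of [4, Theorem 1].

Now fix a family of sets of nodes, called *groups*. Its *incidence graph* joins each node $v$ to each group $Q\ni v$. The family is **$\delta$-Euclidean** if the nodes have positions $x_v$ in some Euclidean space such that:

1. any two nodes of one group are at distance at most $\delta$;
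2. every cycle of the incidence graph contains two nodes at distance more than 2.

The positions are auxiliary and are unrelated to the gains. Throughout, $0<\delta\le10^{-4}$, so two groups share at most one node. We put
$$\varepsilon=24\,\delta^{1/2}\bigl(\ln(1/\delta)\bigr)^{1/4}<1 .$$
A tuple is *supported on the groups* if $R_{ij}=0$ unless $i$ and $j$ share a group. Let $\mathcal L$ be the set of such tuples that satisfy
$$\partial(S_k)+\sum_Q\alpha(S_k\cap Q)\le n_k,\qquad k=1,\dots,K. \tag{2}$$

**Theorem 1.** *Let the groups be $\delta$-Euclidean and the gains arbitrary. If $R\in\mathcal C$ is supported on the groups, then $(1-\varepsilon)R\in\mathcal L$. If every group has at most four nodes, then every tuple in $\mathcal L$ is achieved by a linear code that never combines bits from different groups.*

The error does not depend on $K$, on the number of groups containing a node, or on the dimension. The last point is essential. In bounded dimension, a randomly shifted grid cuts the network into tree-like pieces, and (1) already gives a result of this kind. Example 1 shows that in high dimension (1) can be far from (2).

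For groups of any size, we have an additivity theorem for the downlink. Let $\beta(R)$ be the least broadcast rate that delivers $R$ when the relay knows all messages and all nodes hear the same bits. Let $R^Q$ be the restriction of $R$ to $Q$.

**Theorem 2.** *If $R$ is supported on $\delta$-Euclidean groups, then*
$$0\le\sum_Q\beta(R^Q)-\beta(R)\le\varepsilon m/2 .$$

The last result makes no assumption on the traffic. Let $\gamma_K$ be the least $\gamma$ such that $\mathcal G\subseteq\gamma\,\mathcal C$ for all gains on $K$ nodes. Define $\gamma_K^{\rm lin}\ge\gamma_K$ in the same way from $\mathcal C^{\rm lin}$.

**Theorem 3.** *There are constants $c,C>0$ such that, for all large $K$,*
$$2-C\,\frac{\log\log K}{\log K}\le\gamma_K^{\rm lin}\le2-\frac{c}{\log K}. \tag{3}$$
*For unrestricted codes,*
$$\gamma_K\ge2-C\,\frac{(\log\log K)^{1/2}}{(\log K)^{1/4}}. \tag{4}$$

In particular, (1) is not the $K$-node capacity region. For comparison with the right side of (3), the known bound on the integrality gap of feedback arc sets [9] gives $2-\Omega(1/(\log K\log\log K))$ for equal gains.

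## III. Achievability

### A. The Cycle Scheme

A *packing* assigns weights $y_C\ge0$ to directed cycles $C$, including those of length two, with total weight at most $R_{ij}$ on each arc $ij$. Write $y(S)$ for the total weight of the cycles inside $S$. The following scheme adapts the cyclic codes of [5]–[7] to unequal gains. On cycles of length two it is the SOS, and on longer cycles it takes the place of the detours.

**Lemma 1.** *If some packing satisfies $\partial(S_k)+m(S_k)-y(S_k)\le n_k$ for all $k$, then $R\in\mathcal C^{\rm lin}$.*

*Proof.* Each level will be assigned to an owner, and must be accessible to that owner. It is then accessible to all nodes of smaller index.

Consider a cycle in which every node has one bit for its successor. Let $w$ be its node of largest index, with predecessor $u$ and successor $v$. Nodes $u$ and $w$ send their bits on an uplink level owned by $w$. The relay repeats the XOR on a downlink level owned by $w$. Now $w$ can decode, and $v$ can decode once it knows the bit of $u$. If $u=v$ we are done. Otherwise we delete $w$ and continue with the shorter cycle, in which $u$ sends its bit to $v$.

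Thus every node of the cycle, except the one of smallest index, owns one level in each direction. A bit outside the packing is forwarded on an uplink level owned by its source and a downlink level owned by its destination.

The node of smallest index of a cycle lies in $S_k$ exactly when the whole cycle does. Hence $S_k$ owns $\mathrm{out}(S_k)+m(S_k)-y(S_k)$ uplink levels and $\mathrm{in}(S_k)+m(S_k)-y(S_k)$ downlink levels. We can therefore assign the levels in increasing order to the owners $K,K-1,\dots,1$. Fractional weights are handled by long blocks, and the relay's delay by pipelining. ∎

### B. Groups of at Most Four Nodes

**Lemma 2.** *On at most four nodes, there is one packing with $y(S)=m(S)-\alpha(S)$ for every suffix $S$.*

*Proof.* The quantity $m(S)-\alpha(S)$ is the least rate of a set of arcs meeting all cycles in $S$, so it is at least $y(S)$.

First give each cycle of length two the weight $\min(R_{ij},R_{ji})$. In every $S$, subtracting these cycles lowers $m(S)-\alpha(S)$ by exactly their weight. The remaining rates lie on a tournament. Give its cycles, one after another, the largest weight still possible. Take the triangle on the three weakest nodes first if there is one, then any other triangle, and then the 4-cycle.

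This settles every suffix containing at most one cycle. The only remaining case is the full set in the strongly connected tournament, whose arcs can be labeled $ab,bc,bd,ca,da,cd$. Its cycles are $abc$, $abd$ and $abcd$, and all use the arc $ab$. If $ab$ is saturated, we are done.

Otherwise the packing defines a flow from $b$ to $a$, and each of the paths $bca$, $bda$ and $bcda$ has a saturated arc. The only other possible augmenting path is $bdca$, which requires positive flow on $cd$. In that case $bc$ and $da$ were unsaturated after the triangles were packed, so $ca$ and $bd$ are saturated. The flow is therefore maximum. A minimum cut meets all cycles and has rate equal to the weight of the packing. ∎

Apply Lemma 2 in each group and add the packings. Then $m(S_k)-y(S_k)=\sum_Q\alpha(S_k\cap Q)$, and Lemma 1 proves the achievability part of Theorem 1. For a single group, this recovers the achievability result of [4].

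### C. Arbitrary Traffic

Put $\kappa=1/(800(\ln K+2))$, and let $\nu$ be the largest total weight of a packing.

**Lemma 3.** *Every tuple on $K$ nodes satisfies $\nu+(\alpha-m/2)\ge\kappa m$.*

*Proof.* See the Appendix.

We need a single packing that serves all suffixes. Call a suffix $S$ *balanced* if $m(S)>0$ and $\alpha(S)-m(S)/2\le\kappa m(S)/6$. Let $U_0=\emptyset$ and let $U_1$ be the smallest balanced suffix. For as long as possible, let $U_{j+1}$ be the smallest balanced suffix with $m(U_{j+1})\ge2m(U_j)$.

Let $R^j$ consist of the rates inside $U_j$ that are not inside $U_{j-1}$. Its total is at least $m(U_j)/2$. The quantity $\alpha-m/2$ is half the largest absolute difference between forward and backward rates over all orders, so it is a seminorm of the tuple. Its value at $R^j$ is therefore at most
$$\kappa\bigl(m(U_j)+m(U_{j-1})\bigr)/6\le\kappa m(U_j)/4 .$$
By Lemma 3, $R^j$ has a packing of weight at least $\kappa m(U_j)/4$. Let $y$ be the sum of these packings.

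A balanced suffix $S$ contains some $U_j$ with $m(S)<2m(U_j)$, so $y(S)\ge\kappa m(S)/8$. Any other suffix has $m(S)\le2\alpha(S)/(1+\kappa/3)$. In both cases,
$$m(S)-y(S)\le(2-\kappa/4)\,\alpha(S).$$
If $R\in\mathcal G$, Lemma 1 now gives $R/(2-\kappa/4)\in\mathcal C^{\rm lin}$. This proves the right side of (3).

## IV. Upper Bound Based on a Separate Genie for Each Group

Fix a suffix $S=S_k$ and replace each group by its intersection with $S$. The groups remain $\delta$-Euclidean. Call a message *internal* if both its ends lie in $S$. Let $M$ be the number of internal message bits, of which $M_Q$ belong to $Q$.

Write $I_v$ and $O_v$ for the internal messages entering and leaving $v$. Write $I_{vQ}$ and $O_{vQ}$ for those within $Q$, and $X_Q$ for all messages of $Q$. Entropies are in bits. Define
$$\Phi_Q=\max\Bigl[H(X_Q)-\sum_{v\in Q}H(I_{vQ}\mid O_{vQ})\Bigr], \tag{5}$$
where the maximum is over all joint distributions of the $M_Q$ bits.

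**Lemma 4.** *For any functions $\phi_v$, let $\mathcal Z$ be the set of values of the internal messages such that $I_v=\phi_v(O_v)$ for all $v\in S$. Then*
$$\log_2|\mathcal Z|\le\sum_Q\Phi_Q+\varepsilon M/2 .$$

*Proof.* See the Appendix.

Each $\Phi_Q$ can now be bounded by its own genie. Choose any order of $Q$, and reveal the messages that run backward. Then reveal the variables $I_{vQ}$, from the last node to the first. When we reach $v$, all of $O_{vQ}$ is known. The chain rule gives
$$\Phi_Q\le M_Q-\sum_{i\prec j\text{ in }Q}b_{ij}. \tag{6}$$

### A. The Downlink Upper Bound

Fix all messages that are not addressed to $S$. The bits heard in $S$ take at most $2^{Tn_k}$ values. For each such value, the decoder of $v\in S$ is a function of $O_v$. If decoding is correct, the internal messages lie in a set $\mathcal Z$ as in Lemma 4, and they determine the $b_{\rm in}$ message bits entering $S$. The probability $P_c$ of correct decoding therefore satisfies
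$$\log_2P_c+b_{\rm in}+M\le Tn_k+\sum_Q\Phi_Q+\varepsilon M/2. \tag{7}$$
Insert (6), divide by $T$, and use $m(S)\le2\sum_Q\alpha(S\cap Q)$. In the limit,
$$\mathrm{in}(S)+(1-\varepsilon)\sum_Q\alpha(S\cap Q)\le n_k. \tag{8}$$

### B. The Uplink Upper Bound

Fix all messages that originate outside $S$. The levelwise XOR of the transmissions of $S$ takes at most $2^{Tn_k}$ values. By induction on time, its value determines all signals sent and received by the relay and by the nodes outside $S$. It therefore determines what $S$ hears and, if decoding is correct, the messages leaving $S$.

The internal messages again lie in a set $\mathcal Z$. Hence (7) and (8) hold with the outgoing messages in place of the incoming ones. This completes the proof of Theorem 1.

### C. Groups of Any Size

The left inequality of Theorem 2 follows by serving the groups in turn. For the right one, let $b^Q$ be the tuple of message lengths in $Q$. We replace (6) by
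$$\Phi_Q\le M_Q-\beta(b^Q). \tag{9}$$

To prove (9), take a distribution attaining (5), and let $A$ be its strongly typical set of length $t$. Random translates show that $\{0,1\}^{tM_Q}$ is covered by $2^{t(M_Q-H(X_Q)+o(1))}$ translates of $A$. The relay names a shift that moves the actual messages into $A$.

Node $v$ knows its shifted outgoing messages. These leave at most $2^{t(H(I_{vQ}|O_{vQ})+o(1))}$ candidates for its shifted incoming messages. A random hash of slightly larger rate identifies the correct candidate with vanishing error. The total rate is $M_Q-\Phi_Q+o(1)$, which proves (9).

Inequality (7), with $S$ the set of all nodes, applies to any broadcast of rate $n_1$. Since $\beta$ is homogeneous and continuous, (7) and (9) give Theorem 2.

## V. Examples

### Example 1: Overlapping copies of any traffic pattern

Fix a nonzero tuple $P$ on $r$ nodes and a large integer $\ell$. We construct $\delta$-Euclidean groups with $\delta=8\sqrt{r/\ell}$, each carrying a copy of $P$, such that
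$$\log K=O(\ell\log\ell),\qquad \alpha\le\Bigl(\tfrac12+O\bigl(\sqrt{(\log\ell)/\ell}\bigr)\Bigr)m. \tag{10}$$
The covering step is a randomized form of the $\mathbb Z/2$-homology covers of [16].

*The base.* Put $d=\ell^2$ and $v_0=(2dr^2)^{2\ell}$. Choose $2dv_0$ independent uniform $r$-subsets of $v_0$ nodes. The expected number of incidence cycles through $j$ groups is at most
$$v_0^j\,(2dv_0)^j\,(r^2/v_0^2)^j=(2dr^2)^j .$$
These numbers sum to at most $2v_0$ over $j\le2\ell$. For some choice, deleting one group from each such cycle leaves at least $dv_0$ groups. The incidence graph then has no cycle with at most $4\ell$ edges. In particular, it has at most $v_0^2$ paths with $2\ell$ edges that start at a node.

*The labels.* Put $N=\lceil9\ln(4v_0^2)\rceil$. Give each incidence $(v,Q)$ a label $s_{vQ}\in\{\pm1\}^N$, with all coordinates independently equal to $-1$ with probability $1/\ell$.

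Along a path with $2\ell$ edges, each coordinate of the product of the labels is $-1$ with probability $(1-(1-2/\ell)^{2\ell})/2>0.49$. By Hoeffding's inequality, the product has at most $N/4$ minus signs with probability at most $\exp(-N/9)$. So, with probability at least $3/4$, this happens on none of the paths above.

Call a group *bad* if its labels contain more than $4rN/\ell$ minus signs in total. By Markov's inequality, a group is bad with probability at most $1/4$. Hence at most half the groups are bad with probability at least $1/2$. Fix labels with both properties and delete the bad groups.

*The cover.* The nodes of the network are the pairs $(v,x)$ with $x\in\{\pm1\}^N$. For each remaining $Q$ and each $x$, form the group $\{(v,xs_{vQ}):v\in Q\}$, where products are coordinatewise. Thus $K=v_02^N$, and there are at least $dK/2$ groups.

Place $(v,x)$ at $2x/\sqrt N$. Squared distance is then 16 times the fraction of differing coordinates, so each group has diameter at most $\delta$. An incidence cycle projects to a closed non-backtracking walk in the base. Starting from a node, the first $2\ell$ edges of this walk form a path. The two corresponding nodes of the cycle are at distance more than 2.

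*The traffic.* Place $P$ in each group under an independent uniform relabeling. For a fixed order of the nodes, the expected forward rate is $m/2$. By Hoeffding's inequality, it exceeds $(1/2+\sqrt{(\ln K)/d})\,m$ with probability at most $K^{-K}$. There are fewer than $K^K$ orders, so some placement satisfies (10).

For a numerical case, let $P$ be the tuple of [4, Example 2]:
$$R_{14}=R_{43}=R_{32}=2,\qquad R_{21}=R_{24}=R_{31}=1.$$
Its total is 9 and its best order has forward rate 7. With equal gains and $\ell\to\infty$, the bound (1) asks for only $4.5+o(1)$ levels per group. Theorem 1 shows that $7-o(1)$ levels per group are necessary and that 7 suffice.

If $P$ is a single message, then (2) with equal gains reads $m\le n_1$. Theorem 1 and (10) give
$$\gamma_K\ge(1-\varepsilon)\,m/\alpha\ge2-O\bigl(((\log\ell)/\ell)^{1/4}\bigr).$$
For any large $K$, we may take $\ell$ of order $\log K/\log\log K$ and add idle nodes. This proves (4).

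### Example 2: An explicit network for linear codes

We use the digraph of Chung [17]. Let $h\ge3$, let $q$ be a power of two with $h^8\le q<2h^8$, and write $\mathbb F_{q^h}=\mathbb F_q(\theta)$. The nodes are the $K=q^h-1$ nonzero elements of this field, and all gains equal $n$. Node $x$ sends a message to $x(\theta+a)$ for each $a\in\mathbb F_q$. All rates equal $R_0$, so $m=qKR_0$.

*The genie bound.* Katz [18] proved that
$$\Bigl|\sum_{a\in\mathbb F_q}\chi(\theta+a)\Bigr|\le(h-1)\sqrt q$$
for every nontrivial multiplicative character $\chi$ of $\mathbb F_{q^h}$. The characters diagonalize the adjacency matrix $B$, so $\|B-B^{\mathsf T}\|\le2h\sqrt q$. For disjoint sets $U,U'$, the numbers of arcs in the two directions therefore differ by at most $h\sqrt q\,(|U|+|U'|)$.

Split any order into halves recursively. This takes at most $h\log_2q$ rounds, so
$$2\alpha-m\le h^2\sqrt q\,KR_0\log_2q=O(m/h). \tag{11}$$

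*Linear codes.* Consider a linear code with $M$ message bits and error probability below $1/2$. Let $V$ be the kernel of the map from the messages to the relay's received sequence. Then $\dim V\ge M-Tn$.

If $w\in V$ vanishes on the messages leaving a node, it also vanishes on those entering it. Otherwise that node would confuse every message tuple $W$ with $W+w$. Hence there is a binary $M\times M$ matrix $A$ with $Aw=w$ on $V$, whose rows for a message involve only the messages leaving its destination.

Given $w\in V$, define $z\in\mathbb F_{q^h}^M$ by multiplying the bits of each message by the field element naming its source. On the message $e$ from $x$ to $x(\theta+a)$,
$$(Az)_e=x(\theta+a)(Aw)_e=(\theta+a)z_e .$$
Thus $(A-D)z=\theta z$, where $D$ is the diagonal matrix of the labels $a$. A basis of $V$ gives linearly independent vectors $z$, so $\theta$ is an eigenvalue of multiplicity at least $\dim V$.

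The characteristic polynomial of $A-D$ has degree $M$ and coefficients in $\mathbb F_q$, while $\theta$ has degree $h$ over $\mathbb F_q$. Therefore $\dim V\le M/h$, and linear codes require $(1-1/h)m\le n$.

Together with (11), this gives $\gamma_K^{\rm lin}\ge2-O(1/h)$ with $\log K=O(h\log h)$. Adding idle nodes proves the left side of (3) and completes the proof of Theorem 3.

## VI. Conclusions

For $\delta$-Euclidean groups of at most four nodes, coding across groups improves on separate coding by a factor of at most $1/(1-\varepsilon)$. Some error term is necessary. A directed ring of even length $\ell$, drawn on a circle of diameter 3 with consecutive pairs as groups, has $\delta\le3\pi/\ell$. With equal gains, Lemma 1 exceeds (2) on this ring by the factor $\ell/(\ell-1)$.

We have not determined the best error term between order $\delta$ and order $\varepsilon$. For arbitrary traffic, we have shown that $2-\gamma_K^{\rm lin}=(\log K)^{-1+o(1)}$. For unrestricted codes, our bounds place the corresponding exponent only between $-1$ and $-1/4$.

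## Appendix

### Proof of Lemma 3

Assume $m>0$. Put $a=\alpha-m/2$ and $\xi=(\nu+a)/m$. If $\nu=0$, the traffic is acyclic and $a=m/2$. Hence $\xi>0$ in all cases. Suppose that $\xi<\kappa$.

By linear programming duality, there are lengths $l_{ij}\ge0$ with $\sum R_{ij}l_{ij}=\nu$ under which every directed cycle has length at least 1. Put $R'_{ij}=R_{ij}\exp(-l_{ij})$ and $\Delta=R-R'$. The entries of $\Delta$ are nonnegative and sum to at most $\nu$.

Let $A=(R-R^{\mathsf T})/2$. As in [19], we compare $a$ with the cut norm of $A$. Every order satisfies $|\sum_{i\prec j}A_{ij}|\le a$. Let $U,U'$ be disjoint sets, and let $W$ contain the other nodes. Average an order with blocks $(W,U,U')$ and the order with blocks $(U,U',W)$ in which each block is reversed. This gives $|\mathbf 1_U^{\mathsf T}A\mathbf 1_{U'}|\le a$.

For sign vectors $u,v$, we have $u^{\mathsf T}Av=2(\frac{u-v}2)^{\mathsf T}A(\frac{u+v}2)$. The two vectors on the right have entries in $\{0,\pm1\}$ and disjoint supports. Hence $|u^{\mathsf T}Av|\le8a$.

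We use Grothendieck's theorem in its factorization form [20]. If $|u^{\mathsf T}Av|\le N$ for all sign vectors, there are probability vectors $\pi,\pi'$ such that, for all real $u,v$,
$$|u^{\mathsf T}Av|\le2N\Bigl(\sum_i\pi_iu_i^2\Bigr)^{1/2}\Bigl(\sum_i\pi'_iv_i^2\Bigr)^{1/2}.$$
Apply it with $N=8a$, and put
$$d_i=16m(\pi_i+\pi_i')+\xi^{-1}\sum_j(\Delta_{ij}+\Delta_{ji})+m/K .$$
Then $\sum_id_i\le35m$.

Let $P$ and $P'$ be obtained from $R$ and $R'$ by dividing entry $ij$ by $\sqrt{d_id_j}$, and let $F=(P+P^{\mathsf T})/2$. The factorization gives $\|P-F\|\le\xi$ in operator norm. The Cauchy–Schwarz inequality gives $\|P-P'\|\le\xi$. The test vector $(\sqrt{d_i})_i$ gives $\|F\|\ge1/35$.

Choose an even integer $p$ with $\ln K\le p\le\ln K+2$. In the Schatten $p$-norm, both $P$ and $P'$ differ from $F$ by at most $2\xi K^{1/p}\le191\xi\|F\|_p$. Expand the $p$th powers and apply Hölder's inequality for traces. Both $\operatorname{tr}P^p$ and $\operatorname{tr}(P')^p$ then differ from $\operatorname{tr}F^p=\|F\|_p^p$ by at most
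$$\bigl((1+191\xi)^p-1\bigr)\|F\|_p^p<0.29\,\|F\|_p^p .$$
Therefore $\operatorname{tr}(P')^p>\frac12\operatorname{tr}P^p>0$. But every closed walk contains a directed cycle, so $\operatorname{tr}(P')^p\le\exp(-1)\operatorname{tr}P^p$. This is a contradiction. ∎

### Proof of Lemma 4

Assume $\mathcal Z\ne\emptyset$, and let $X$ be uniform on $\mathcal Z$. For an edge $e=(v,Q)$ of the incidence graph, put $X_e=(I_{vQ},O_{vQ})$ and $x_e=x_v$. Each message occurs in two of these variables, so $\sum_eH(X_e)\le2M$.

For a set $A$ of edges, write $X_A=(X_e)_{e\in A}$. For a vertex $p$ of the incidence graph, whether a node or a group, let $X_p$ collect the variables on its edges. Call two edges $e,f$ *far* if $\|x_e-x_f\|>1$.

*Step 1: A fixed order.* Reveal the variables $X_f$ in some order, and let $Y_f$ collect those revealed before $f$. By condition 2 of the definition, the edges that are not far from $f$ form a forest. Root its components so that the node $v$ of $f$ is a root. Map each edge of the forest to its endpoint farther from the root. This map is injective and misses $v$.

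Each $X_e$ is a function of $X_p$ for either endpoint $p$, and $I(X_v;X_f\mid Y_f)=H(X_f\mid Y_f)$. It follows that
$$H(X_f\mid Y_f)\le\sum_pI(X_p;X_f\mid Y_f)-\sum_{e\text{ not far from }f}I(X_e;X_f\mid Y_f).$$
Let $E$ be an initial segment of the order. Summing over $f\notin E$ and using the chain rule gives
$$H(X)\le H(X_E)+B+F, \tag{12}$$
where
$$B=\sum_pH(X_p\mid X_E)-\sum_eH(X_e\mid X_E),\qquad F=\sum_{f\notin E}\ \sum_{e\text{ far from }f}I(X_e;X_f\mid Y_f).$$

The term $B$ is a conditional Bethe entropy. Since $I_v=\phi_v(O_v)$, each node satisfies $H(X_v\mid X_E)\le\sum_{Q\ni v}H(O_{vQ}\mid X_E)$. Therefore
$$B\le\sum_Q\Bigl[H(X_Q\mid X_E)-\sum_{v\in Q}H(I_{vQ}\mid O_{vQ},X_E)\Bigr]\le\sum_Q\Phi_Q. \tag{13}$$
It remains to find an order and a segment for which $H(X_E)+F$ is small.

*Step 2: A random order.* Put $\sigma=(\ln(1/\delta))^{-1/2}\le1$ and $\eta=\sqrt{\delta/\sigma}=\varepsilon/24$. Let $(g_v)$ be a centered Gaussian vector with the positive semidefinite covariance $\rho_{uv}=\exp(-\|x_u-x_v\|^2)$. Define $g_e$ and $\rho_{ef}$ through the nodes of the edges.

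Given $g$, reveal each edge at an independent exponential time of rate $\lambda_e=\exp(\sigma g_e)$. Let $E_t$ be the set revealed by time $t$, and take $E=E_\eta$. All entropies below are computed for a fixed outcome of these choices.

Put $a_e=H(X_e\mid Y_e)$, and let $a'_e$ be the same quantity for one fixed order. For any order and any set $A$ of edges,
$$H(X_A\mid X_{A^c})\le\sum_{e\in A}a_e\le H(X_A).$$
Consequently $|\sum_{e\in A}(a_e-a_e')|\le I(X_A;X_{A^c})$.

Let $A$ consist of all edges at a set $U$ of nodes. Each equation defining $\mathcal Z$ involves only the messages at one node. Once the messages between $U$ and $S\setminus U$ are fixed, $\mathcal Z$ is therefore a product of a set for $U$ and a set for $S\setminus U$. Since $X$ is uniform, $X_A$ and $X_{A^c}$ are conditionally independent given those messages. Thus $I(X_A;X_{A^c})$ is at most the number of message bits crossing the cut.

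Apply this to $U=\{v:g_v>s\}$ and integrate over $s\in\mathbb R$. Since $\sum_e(a_e-a'_e)=0$, we obtain
$$\sum_eg_e(a_e-a'_e)\le\sum_{i,j\in S}b_{ij}|g_i-g_j| .$$
For two nodes of one group, $\mathbb E|g_i-g_j|=2\sqrt{(1-\rho_{ij})/\pi}\le1.2\,\delta$. Also $\mathbb E[g_ea_e']=0$. Hence
$$\sum_e\mathbb E[g_ea_e]\le1.2\,\delta M. \tag{14}$$

*Step 3: Integration by parts.* For an arbitrary vector $\lambda$ of positive rates, let $\mathbb E_\lambda$ denote the average over the revealing times. Put $\bar a_e=\mathbb E_\lambda a_e$. For $e\ne f$, put
$$I_{ef}(t)=\mathbb E_\lambda I(X_e;X_f\mid X_{E_t}),\qquad J_{ef}=\lambda_e\lambda_f\int_0^\infty t\,I_{ef}(t)\,dt\ge0 .$$

A revealed variable has zero conditional entropy. Conditioning on the time of $e$ therefore gives
$$\bar a_e=\lambda_e\int_0^\infty\mathbb E_\lambda H(X_e\mid X_{E_t})\,dt .$$
Each $f$ lies in $E_t$ independently with probability $1-\exp(-\lambda_ft)$. For $f\ne e$, the derivative of the integrand with respect to $\lambda_f$ is
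$$-t\exp(-\lambda_ft)\,\mathbb E_\lambda I(X_e;X_f\mid X_{E_t\setminus\{f\}})=-t\,I_{ef}(t).$$
Thus $\partial\bar a_e/\partial\ln\lambda_f=-J_{ef}$. Scaling all rates by one factor leaves the law of the order unchanged, so $\partial\bar a_e/\partial\ln\lambda_e=\sum_{f\ne e}J_{ef}$.

The function $\bar a_e$ is a finite linear combination of the probabilities of the orders. These are smooth functions of $\ln\lambda$ with bounded derivatives. Gaussian integration by parts gives
$$\mathbb E[g_ea_e]=\sigma\sum_{f\ne e}(1-\rho_{ef})\,\mathbb EJ_{ef}.$$
All terms are nonnegative, and $1-\rho_{ef}>0.6$ for far pairs. By (14), summing over ordered pairs,
$$\sum_{e,f\text{ far}}\mathbb EJ_{ef}\le2\delta M/\sigma=2\eta^2M. \tag{15}$$

*Step 4: The error terms.* Given $g$, a far pair $(e,f)$ contributes to the mean of $F$ the amount
$$\lambda_f\int_\eta^\infty I_{ef}(t)\,dt\le\frac{J_{ef}}{\eta\lambda_e}.$$
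By (15), the pairs with $\lambda_e\ge1/3$ contribute at most $6\eta M$ in expectation.

For any $e$, the chain rule bounds its total contribution to $F$ by $H(X_e)$. Moreover,
$$\Pr(\lambda_e<1/3)\le\exp\bigl(-1/(2\sigma^2)\bigr)=\sqrt\delta\le\eta .$$
So the remaining pairs contribute at most $2\eta M$ in expectation.

Finally, $\Pr(e\in E)\le\eta\,\mathbb E\lambda_e\le2\eta$, which gives $\mathbb EH(X_E)\le4\eta M$. Taking expectations in (12) and using (13),
$$\log_2|\mathcal Z|=H(X)\le\sum_Q\Phi_Q+12\eta M=\sum_Q\Phi_Q+\varepsilon M/2 .$$
This proves the lemma. ∎

## References

[1] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[2] M. Mokhtar, Y. Mohasseb, M. Nafie and H. El Gamal, "On the deterministic multicast capacity of bidirectional relay networks," *IEEE ITW*, 2010.

[3] A. Chaaban and A. Sezgin, "The capacity region of the linear shift deterministic Y-channel," arXiv:1106.3402.

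[4] A. A. Zewail, M. Nafie, Y. Mohasseb and H. El Gamal, "The deterministic multicast capacity of 4-node relay networks," arXiv:1304.4464. See also arXiv:1404.4761.

[5] A. Chaaban and A. Sezgin, "Cyclic communication and the inseparability of MIMO multi-way relay channels," arXiv:1510.03380.

[6] M. J. Neely, A. S. Tehrani and Z. Zhang, "Dynamic index coding for wireless broadcast networks," arXiv:1108.1977.

[7] H. Yu and M. J. Neely, "Duality codes and the integrality gap bound for index coding," arXiv:1307.2295.

[8] C. Cao, "An $\Omega(\sqrt{\log k})$ to $O(\log k)$ gap between the cut bound and network coding capacity in undirected multiple-unicast networks," arXiv:2612.43920.

[9] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica*, 1995; G. Even, J. Naor, B. Schieber and M. Sudan, "Approximating minimum feedback sets and multicuts in directed graphs," *Algorithmica*, 1998.

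[10] S. Riis, "Information flows, graphs and their guessing numbers," *Electron. J. Combin.*, 2007.

[11] J. S. Yedidia, W. T. Freeman and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, 2005.

[12] T. Austin and M. Podder, "Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees," arXiv:1705.03589.

[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[14] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, 1990.

[15] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

[16] G. Arzhantseva, E. Guentner and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, 2012.

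[17] F. R. K. Chung, "Diameters and eigenvalues," *J. Amer. Math. Soc.*, 1989.

[18] N. M. Katz, "An estimate for character sums," *J. Amer. Math. Soc.*, 1989.

[19] M. Charikar, K. Makarychev and Y. Makarychev, "On the advantage over random for maximum acyclic subgraph," *IEEE FOCS*, 2007.

[20] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, 2012.
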